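# Pure Equilibria in Competitive Screening with Independent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms post menus of qualities and prices to an agent who buys from at most one of them. Her marginal valuations for the firms' goods are private and independent, and costs are convex in quality. We prove that a pure-strategy equilibrium exists whenever each valuation has a log-concave distribution function and a log-concave survival function. Firms may be arbitrarily asymmetric, and we make no assumption on market coverage, bunching, or the degree of differentiation. Although a firm's problem is not concave, its best response to any opposing menus is unique in outcome. Its customers receive a quality between the monopoly level and the efficient level. Neither log-concavity assumption can be dropped from the existence theorem. In particular, the density-regularity condition of Ho (2026) does not guarantee an equilibrium.

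## 1 Introduction

The theory of price competition with differentiated products rests on an existence theorem. If each firm sells one product and tastes have a log-concave density, there is an equilibrium in pure strategies, however asymmetric the firms are (Caplin & Nalebuff, 1991). Most firms, however, sell several versions of their product and use them to screen customers. Their profit is then a sum over versions, and log-concavity is not preserved by sums. Work on competitive screening therefore commonly relies on symmetry, full coverage, or strong differentiation.

Ho (2026) studies a natural model for this problem. An agent has a separate marginal valuation $\theta_i$ for the good of each firm, these valuations are independent, and firms simultaneously post menus. With zero costs and a condition called density-regularity, Ho shows that best responses are posted prices. Firms thus end up not screening. This leaves open whether the model is tractable when quality is costly, as in Mussa and Rosen (1978), so that firms do want to sell a product line.

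We show that it is. Call a distribution $F$ **bi-log-concave** if both $F$ and $1-F$ are log-concave. Every distribution with a log-concave density qualifies. Our main result says that, with independent bi-log-concave valuations and convex costs, each firm has an essentially unique best response to any opposing menus, and a pure-strategy equilibrium exists. Supports may be unbounded. The agent may also bear shopping costs that are correlated across firms, provided they are jointly log-concave and independent of her valuations.

The best response keeps much of the monopoly structure. Each customer receives at least the quality that the firm would give her as a monopolist, and at most the efficient quality. The margin per unit of quality is non-increasing along the product line. Under a nondegeneracy condition, first-order conditions identify the global optimum.

The proof faces two obstacles. First, profit is not concave in the utility that a firm offers. We show that a change of variable restores the required curvature, provided that a certain *virtual profit* is nonnegative. A monotone hazard rate gives this sign at every stationary point. Second, incentive compatibility need not be a convex constraint in the new variable. We show that, on every bunching interval, the gain from this nonconvexity is outweighed by the curvature just found.

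Neither half of bi-log-concavity can be dropped. One of our counterexamples satisfies all the assumptions of Ho (2026, Corollary 3.1) and has no pure equilibrium, so that corollary is incorrect as stated.

More can be said when there are no shopping costs and the densities are smooth, positive and non-increasing on bounded supports starting at zero. Existence then extends to arbitrary finite product lines. If firms are identical, costs are smooth and strictly convex, and the quality cap does not bind, the equilibrium is unique and entry weakly benefits every type.

### 1.1 Related Literature

Mussa and Rosen (1978) and Maskin and Riley (1984) provide the monopoly benchmark. We use the ironing method of Myerson (1981); see also Toikka (2011). The menu-posting game and its formulation through a winning probability come from Ho (2026). We add costs, general supports and shopping costs.

The closest analysis of a single firm's problem is Rochet and Stole (2002), whose monopolist faces a random outside option. The finding that random participation places quality between the Mussa–Rosen and efficient levels is theirs, in a model with quadratic costs. Our Theorem 3.1 covers this monopoly problem for every convex cost and every bi-log-concave distribution. It proves uniqueness whatever the pattern of bunching.

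Most oligopoly models give the agent one marginal valuation that is common to all firms. Armstrong and Vickers (2001) and Rochet and Stole (2002) obtain cost-plus-fee equilibria in covered markets, and Yang and Ye (2008) study a symmetric spatial market. Chade and Swinkels (2021) prove existence for vertically differentiated firms, and Gottlieb and Sandmann (2026) for symmetric insurers under adverse selection. Both results require sufficient differentiation. Gomes et al. (2020) show that pure equilibria can fail to exist with two vertical types. These models are not nested in ours, and we do not settle existence in them.

Our use of Prékopa's theorem follows Caplin and Nalebuff (1991). Quint (2014) uses log-concavity of $F$ and $1-F$ for firms that each set a single price, and the name bi-log-concave is from Dümbgen et al. (2017). For multiproduct firms, Nocke and Schutz (2018) prove existence under logit, CES and related demand systems. Their argument uses independence of irrelevant alternatives, which fails along a quality ladder.

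Section 2 sets up the game. Section 3 treats best responses and existence. Section 4 considers non-increasing densities, and Section 5 concludes. Omitted proofs are in the appendix.

## 2 Model

There are $n\ge2$ firms and one agent. Her valuations $\theta_1,\dots,\theta_n$ are independent. The distribution $F_i$ of $\theta_i$ is carried by an interval $(\underline\theta_i,\bar\theta_i)$, possibly unbounded, with $\bar\theta_i>0$. Its density $f_i$ is positive and locally Lipschitz on that interval.

The agent also has **shopping costs** $\xi\in\mathbb R^n_{\ge0}$, independent of her valuations. We assume that $\xi$ has a log-concave density on some affine subspace, and that each $\xi_i$ is either atomless or identically zero. Examples are $\xi\equiv0$ and the uniform Hotelling line.

A **contract** is a pair $(q,t)\in[0,1]\times\mathbb R_{\ge0}$ of a quality and a transfer. If the agent takes it from firm $i$, she obtains $\theta_iq-t-\xi_i$ and the firm obtains $t-c_i(q)$. The cost $c_i:[0,1]\to\mathbb R_{\ge0}$ is continuous and convex, with $c_i(0)=0$.

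A **menu** is a closed set of contracts containing $(0,0)$. In the **menu-posting game**, firms choose menus simultaneously. The agent then takes her best contract, or stays out and obtains zero.

A menu $M_i$ induces the indirect utility $U_i(\theta)=\max_{(q,t)\in M_i}(\theta q-t)$. It belongs to
$$\mathcal U=\{U:\mathbb R\to\mathbb R\ \text{convex}:\ U=0\text{ on }(-\infty,0],\ 0\le U'\le1\}.$$
Conversely, each $U\in\mathcal U$ is induced by the menu of all contracts satisfying $\theta q-t\le U(\theta)$ for every $\theta$. We therefore take $\mathcal U$ as the strategy space. It is convex, and it is compact under locally uniform convergence.

Let $q_i$ be the right derivative of $U_i$. Almost every type who buys from firm $i$ takes quality $q_i(\theta)$ and yields the profit
$$\pi_i(\theta)=\theta q_i(\theta)-c_i(q_i(\theta))-U_i(\theta).$$
Firm $i$'s **winning probability** when it offers utility $u\ge0$ is
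$$P_i(u)=\Pr\Big(u\ge \xi_i+\max\big\{0,\ \max_{j\ne i}\,[U_j(\theta_j)-\xi_j]\big\}\Big).$$
Ties have probability zero when $u>0$, and $\pi_i=0$ almost everywhere on $\{U_i=0\}$. Under any tie-breaking rule, expected profit is thus
$$\Pi_i=\int \pi_i(\theta)\,P_i(U_i(\theta))\,dF_i(\theta).$$
An **equilibrium** is a pure-strategy Nash equilibrium of this game.

The **benchmark setting** is the special case with Ho's assumptions on types: $\xi\equiv0$, and each $f_i$ is positive and continuously differentiable on a bounded support $[0,\bar\theta_i]$.

## 3 Main Result

### 3.1 Characterization of the Best Response

**Definition 3.1.** A distribution $F$ is **bi-log-concave** if $F$ and $1-F$ are log-concave.

This holds whenever the density is log-concave (Bagnoli & Bergstrom, 2005). Examples include the uniform, normal, exponential, logistic and Gumbel distributions.

Call a function $P:[0,\infty)\to[0,1]$ **admissible** if it is continuous, non-decreasing and log-concave, and tends to one.

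**Lemma 3.1.** *If $F_j$ is log-concave for all $j\ne i$, then $P_i$ is admissible for every profile of opposing menus.*

Fix a firm and drop its index. Write
$$\mu=\frac{1-F}{f},\qquad \varphi(\theta)=\theta-\mu(\theta).$$
Under bi-log-concavity, $\mu$ is non-increasing and $\varphi$ is strictly increasing. The monopoly quality $q^M(\theta)$ maximizes $\varphi(\theta)x-c(x)$ over $x\in[0,1]$. The efficient quality $q^E(\theta)$ maximizes $\theta x-c(x)$. Both are unique outside a countable set of types.

**Theorem 3.1.** *Let $F$ be bi-log-concave and $P$ admissible.*

1. *The maximizers of $\Pi$ on $\mathcal U$ form a nonempty convex set.*
2. *All maximizers induce the same outcome. Almost every type has the same winning probability under all of them, and the same contract if that probability is positive.*
3. *At a maximizer, almost every type with $P(U(\theta))>0$ receives a quality satisfying $q^M\le q\le q^E$. Among those with $q>0$, the unit margin $\pi/q$ is non-increasing in $\theta$.*

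To identify the maximizer, call the problem **nondegenerate** if $P(0)>0$ and $f$ is positive and locally Lipschitz on $[0,\bar\theta)$. Let $\rho(u)$ be the right derivative of $\log P$ at $u>0$. It is nonnegative and non-increasing on $(0,\infty)$. We set $\rho(0)=0$ by convention. Given $U\in\mathcal U$, define
$$g=P(U)f,\qquad \lambda(\theta)=\int_\theta^{\bar\theta}\big[1-\rho(U)\pi\big]g,\qquad m=\frac{\lambda}{g}.$$

Here $\lambda(\theta)$ is the marginal cost of giving more utility to all types above $\theta$, net of the profit from the customers this attracts. We call $w=\theta-m$ the **competitive virtual value**. It equals $\varphi$ when $P\equiv1$.

Holding $g$ and $w$ fixed at the values generated by $U$, the first-order condition is
$$q\in\arg\max\Big\{\int_0^{\bar\theta}[w\tilde q-c(\tilde q)]\,g\ :\ \tilde q\text{ non-decreasing},\ 0\le\tilde q\le1\Big\}.\tag{FOC}$$

**Proposition 3.1.** *Let $F$ be bi-log-concave, $P$ admissible, and the problem nondegenerate. Then $U$ maximizes $\Pi$ if and only if it satisfies (FOC). In that case, for every $V\in\mathcal U$,*
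$$\Pi(U)-\Pi(V)\ \ge\ \int\Gamma\,dF,\qquad \Gamma(\theta)=\int_{U(\theta)}^{V(\theta)}\big[P(V(\theta))-P(x)\big]dx\ \ge0.\tag{1}$$

Posted prices reappear when costs are linear.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $c$ is linear, every best response induces the outcome of a menu $\{(0,0),(1,p)\}$ or makes no sales.*

### 3.2 Proof of Theorem 3.1 and the Role of Bi-Log-Concavity

We outline the argument here and give it in full in Appendix A. The main task is to derive (1) from (FOC). The theorem then follows by approximation.

Define the **virtual profit** $z=\pi-qm$. Let $\Lambda\ge0$ be the multiplier on the constraint that $q$ is non-decreasing. For any alternative $V$, integration by parts gives
$$\Pi(V)-\Pi(U)\ \le\ -\int\Gamma f-\int zBf+\int\Lambda' r,\tag{2}$$
where
$$B=\int_U^V[\rho(U)-\rho(x)]P(x)\,dx,\qquad r=(V'-U')\frac{P(V)}{P(U)}.$$

Log-concavity of the opponents' distribution functions makes $P$ a concave function of the variable $\int_0^uP$. The term $B$ is the gap between this function and its tangent, so $B\ge0$ wherever $U>0$. Log-concavity of the firm's own survival function gives $z\ge0$ at every solution of (FOC). Without bunching, $\Lambda=0$, and these two signs prove (1).

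With bunching, the last term of (2) is the difficulty. Under monopoly, $r$ is non-decreasing on each bunching interval, so the term is nonpositive. Under competition, the ratio $P(V)/P(U)$ destroys this monotonicity. We instead construct, on each bunching interval with $q>0$, a non-decreasing function $A$ such that
$$\Lambda'\le A\le gz/q .$$
An averaging argument then shows that $\int\Lambda'r\le\int zBf$ on that interval. The second term of (2) therefore absorbs the third.

### 3.3 Equilibrium Analysis

**Theorem 3.2.** *If every $F_i$ is bi-log-concave, the menu-posting game has an equilibrium.*

*Proof.* Let a sequence of profiles converge in $\mathcal U^n$. Derivatives of convergent convex functions converge almost everywhere, and hence so do the profits $\pi_i$. These are dominated by the integrable function $\max\{\theta,0\}+c_i(1)$.

The random variable whose distribution function is $P_i$ converges almost surely. The limiting $P_i$ is continuous on $(0,\infty)$, so $P_i(U_i(\theta))$ converges wherever the limiting $U_i(\theta)$ is positive. Elsewhere the limiting $\pi_i$ vanishes almost everywhere. By dominated convergence, $\Pi_i$ is jointly continuous.

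The best-response correspondence therefore has a closed graph. Its values are nonempty and convex by Lemma 3.1 and Theorem 3.1. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point (Fan, 1952; Glicksberg, 1952). ∎

**Corollary 3.2.** *In the benchmark setting with bi-log-concave distributions, a profile is an equilibrium if and only if each $U_i$ vanishes on a neighborhood of zero and satisfies (FOC).*

The next two examples show that neither half of bi-log-concavity can be dropped from Theorem 3.2. Both have two identical firms, zero costs and $\xi\equiv0$.

**Example 3.1.** Let $F(\theta)=(\theta+\theta^{31})/2$ on $[0,1]$. The density is smooth, positive and increasing. Hence $1-F$ is log-concave, and Ho's density-regularity condition $2f+\theta f'>0$ holds. We show that there is no equilibrium.

We have $U_j(\theta)\le\theta$ and $F(x)\ge x/2$ on $[0,1]$. Posting the price $1/2$ therefore guarantees a firm at least
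$$\tfrac12\Pr(\theta_i-\theta_j>\tfrac12)\ \ge\ \tfrac14\,\mathbb E(\theta_i-\tfrac12)_+\ \ge\ \tfrac18\Big(\tfrac18+\tfrac{31}{32}-\tfrac12\Big)=\tfrac{19}{256}.\tag{3}$$

Best responses are posted prices, as Ho shows. To check this directly, put $G(u)=\int_0^uP$, which is strictly increasing. Then
$$\Pi(U)=f(1)G(U(1))-\int_0^1\big[(\theta f)'G(U)+UP(U)f\big].$$
The posted price $1-U(1)$ leaves $U(1)$ unchanged and weakly lowers $U$ elsewhere. It is a strict improvement unless it coincides with $U$ on $[0,1]$.

By (3), equilibrium prices lie in $(0,1)$. Writing $D_i$ for demand, the first-order conditions are
$$D_i=p_if(p_i)F(p_j)+p_i\int_0^\infty f(p_1+u)f(p_2+u)\,du .$$
If $p_1<p_2$, then $D_1>D_2$. But $pf(p)/F(p)=(1+31p^{30})/(1+p^{30})$ is increasing, so the right side is smaller for firm 1. Hence $p_1=p_2=p$.

Since $f$ is increasing, $f(p)F(p)\ge\int_0^pf^2$. It follows that $\frac12\ge D_i\ge p\int_0^1f^2$. Each firm thus earns at most
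$$\frac1{4\int_0^1f^2}=\frac1{3+961/61}<\frac1{18}<\frac{19}{256},\tag{4}$$
which contradicts (3).

The example refutes Corollary 3.1 of Ho (2026). What fails is the uniqueness of the optimal price asserted in Ho's Theorem 3.1, on which the fixed-point argument relies. The example does not contradict the posted-price form of best responses. Nor does it contradict Ho's Proposition 3.1, which also assumes log-concave densities.

**Example 3.2.** Let $\theta_i=L+1-\zeta_i$, where the $\zeta_i$ are independent draws from the distribution of Example 3.1. The density of $\theta_i$ decreases on $[L,L+1]$, so its distribution function is log-concave. For all sufficiently large $L$, there is no equilibrium. The proof is in Appendix A.5.

## 4 Non-increasing Densities

In this section we work in the benchmark setting, and assume that each $f_i$ is non-increasing and each $1-F_i$ is log-concave. Each $F_i$ is then bi-log-concave. Uniform and truncated exponential distributions are examples.

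**Lemma 4.1.** *Under the assumptions of this section, each firm's competitive virtual value is strictly increasing in every equilibrium.*

### 4.1 Finite Product Lines

Convexity of costs is automatic if a firm may sell lotteries over its products. By Lemma 4.1, no lotteries are needed here.

**Proposition 4.1.** *Under the assumptions of this section, suppose firm $i$ can sell only the qualities in a finite set $Q_i$, with $\{0,1\}\subseteq Q_i\subset[0,1]$. Quality zero is costless, and the other qualities have arbitrary nonnegative costs. Then an equilibrium exists.*

### 4.2 Uniqueness and Entry

**Proposition 4.2.** *Under the assumptions of this section, suppose all firms have the same $F$ and $c$. Let $c$ be continuously differentiable and strictly convex, with $c'(1)\ge\bar\theta$. Then the equilibrium indirect utilities are unique on $[0,\bar\theta]$ and equal across firms. Their common value at each type is non-decreasing in $n$.*

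## 5 Concluding Remarks

With independent valuations and convex costs, log-concavity guarantees a pure equilibrium in menus, just as it does in prices. Each firm's best response is governed by a virtual value that lies, in nondegenerate problems, between Myerson's virtual value and the true valuation.

Two questions remain open. We have not proved uniqueness of equilibrium for asymmetric firms. We also allow correlation only in shopping costs. If marginal valuations are correlated, the winning probability depends directly on the agent's type, and our proof that virtual profit is nonnegative no longer applies.

## References

Armstrong, M., & Vickers, J. (2001). Competitive price discrimination. *RAND Journal of Economics, 32*, 579–605.

Bagnoli, M., & Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory, 26*, 445–469.

Caplin, A., & Nalebuff, B. (1991). Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica, 59*, 25–59.

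Chade, H., & Swinkels, J. (2021). Screening in vertical oligopolies. *Econometrica, 89*, 1265–1311.

Dümbgen, L., Kolesnyk, P., & Wilke, R. A. (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference, 184*, 1–17.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences, 38*, 121–126.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society, 3*, 170–174.

Gomes, R., Lozachmeur, J.-M., & Maestri, L. (2020). *Nonlinear pricing in oligopoly: How brand preferences shape market outcomes*. CEPR Discussion Paper 15253.

Gottlieb, D., & Sandmann, C. (2026). *Imperfect competition in markets with adverse selection*. arXiv:2612.32126.

Ho, Y.-T. (2026). *Screening under competition*. arXiv:2606.22720.

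Maskin, E., & Riley, J. (1984). Monopoly with incomplete information. *RAND Journal of Economics, 15*, 171–196.

Mussa, M., & Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory, 18*, 301–317.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research, 6*, 58–73.

Nocke, V., & Schutz, N. (2018). Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica, 86*, 523–557.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

Quint, D. (2014). Imperfect competition with complements and substitutes. *Journal of Economic Theory, 152*, 266–290.

Rochet, J.-C., & Stole, L. A. (2002). Nonlinear pricing with random participation. *Review of Economic Studies, 69*, 277–311.

Toikka, J. (2011). Ironing without control. *Journal of Economic Theory, 146*, 2510–2526.

Yang, H., & Ye, L. (2008). Nonlinear pricing, market coverage, and competition. *Theoretical Economics, 3*, 123–153.

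## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.1

The function $X_j(u)=\sup\{\theta:U_j(\theta)\le u\}$ is either concave on $[0,\infty)$ or identically $+\infty$. In both cases $F_j\circ X_j$ is log-concave. We have
$$P_i(u)=\mathbb E\Big[\mathbf 1\{u\ge\xi_i\}\prod_{j\ne i}F_j\big(X_j(u-\xi_i+\xi_j)\big)\Big],$$
and the integrand is jointly log-concave in $(u,\xi)$ for $\xi\ge0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $P_i$ is log-concave.

Moreover, $P_i$ is a distribution function. A tie at $u>0$ requires either $\xi_i=u$, or $U_j(\theta_j)=u-\xi_i+\xi_j>0$ for some $j$. Both events are null, the second because $U_j$ is strictly increasing where it is positive. Hence $P_i$ is continuous on $[0,\infty)$. ∎

### A.2 Proof of Proposition 3.1

Integrals are over $[0,\bar\theta)$ unless indicated, and $\rho$ without an argument means $\rho(U(\theta))$. Let $\theta_0=\sup\{\theta:U(\theta)=0\}$. For an alternative $V\in\mathcal U$, write $\tilde q$ and $\tilde\pi$ for its quality and profit. Put $v=V-U$, so that $|v|\le\theta$.

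We use three elementary facts.

- The function $P\circ U$ is locally absolutely continuous, with derivative $\rho qP(U)$.
- We have $|\pi|\le(\theta+c(1))q$.
- Since $\mu$ is non-increasing, $F$ has an exponentially bounded upper tail, and $f'/f\ge-1/\mu$ almost everywhere.

Because $\rho$ is bounded outside any neighborhood of $\theta_0$, these facts make $(1+\theta)\rho|\pi|g$ integrable. Thus $wg$ is integrable, and $m$ is locally absolutely continuous on $[0,\bar\theta)$.

**Necessity.** Let $U$ be optimal and put $U_\varepsilon=U+\varepsilon v$, with $0<\varepsilon\le1/2$. Convexity of $c$ gives
$$0\ge\int(\tilde\pi-\pi)P(U_\varepsilon)f+\int\pi\,\frac{P(U_\varepsilon)-P(U)}{\varepsilon}\,f .$$
The second integrand vanishes below $\theta_0$. If $\theta_0<\bar\theta$, fix a small $\delta>0$ and put $u_\delta=U(\theta_0+\delta)$. Above $\theta_0+\delta$, the difference quotient is bounded by $\rho(u_\delta/2)\theta$, so dominated convergence applies.

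On $[\theta_0,\theta_0+\delta]$, let $C$ bound both $|v|$ and $|\pi|f/q$, uniformly for small $\delta$. Substituting $u=U(\theta)$ bounds the contribution of this interval, in absolute value, by
$$\frac C\varepsilon\int_0^{u_\delta}\big[P(u+C\varepsilon)-P((u-C\varepsilon)_+)\big]du\le2C^2\big[P(u_\delta+C\varepsilon)-P(0)\big].$$
Letting $\varepsilon\to0$ and then $\delta\to0$ yields $\int(\tilde\pi-\pi+\rho\pi v)g\le0$. Now $\tilde\pi-\pi=\theta v'-c(\tilde q)+c(q)-v$, and Fubini's theorem gives $\int(1-\rho\pi)gv=\int\lambda v'$. The inequality is therefore (FOC).

**Ironing.** From now on, $U$ is any solution of (FOC). We iron $w$ with weight $g$. That is, we regard $\int_0^\theta wg$ as a function of $\int_0^\theta g$, and let $\gamma(\theta)$ be the slope of its convex envelope. Then $\gamma$ is continuous and non-decreasing on $[0,\bar\theta)$, and
$$\Lambda(\theta)=\int_0^\theta(w-\gamma)g\ \ge0,\qquad\Lambda(\bar\theta)=0.$$
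We call the components of $\{\Lambda>0\}$ **ironing intervals**. On each of them $\gamma$ is constant. At all other points of $(0,\bar\theta)$, we have $\gamma=w$.

The objective in (FOC) equals $\int[\gamma\tilde q-c(\tilde q)]g-\int\Lambda\,d\tilde q$. The largest pointwise maximizer of $\gamma x-c(x)$ maximizes the first term and makes the second zero. So $q$ must do the same. Thus $q$ is constant on each ironing interval, and
$$q(\theta)\in\arg\max_{x\in[0,1]}\,[\gamma(\theta)x-c(x)].\tag{5}$$
By right-continuity, (5) holds at every $\theta\in[0,\bar\theta)$.

By (5), the increment of $c(q)$ over $[s,\tau]$ lies between $\gamma(s)$ and $\gamma(\tau)$ times the increment of $q$. Hence $d\,c(q)=\gamma\,dq$ and $d\pi=(\theta-\gamma)\,dq$. The measure $dq$ is carried by $\{\gamma=w\}$. With $z=\pi-qm$, we therefore obtain
$$d\pi=m\,dq,\qquad z'=-qm',\qquad (mf)'=(\rho z-1)f.\tag{6}$$
The last identity comes from differentiating $mf=\lambda/P(U)$. In particular, $z$ is locally absolutely continuous. It vanishes where $q=0$.

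Where $q>0$, the unit margin $\nu=\pi/q=m+z/q$ satisfies
$$d\nu=z\,d(1/q).\tag{7}$$
Finally, $\Lambda\ge0$ implies $w(0)\ge\gamma(0)$. Together with (5), this gives $z(0)=w(0)q(0)-c(q(0))\ge0$.

**Lemma A.1.** *We have $0\le m\le\mu$ and $z\ge0$.*

*Proof.* We first show that $m\ge0$. Suppose $(s,\tau)$ is a component of $\{\lambda<0\}$ in $(0,\bar\theta)$. Then $\lambda$ tends to zero at $\tau$. Since $\lambda'=(\rho\pi-1)g$, there are points arbitrarily close to $\tau$ at which $\rho\pi>1$.

By (6), $\pi$ is non-increasing on $(s,\tau)$. So $\pi$ is positive there, hence so is $U$, and $\rho$ is non-increasing there. It follows that $\rho\pi>1$ on all of $(s,\tau)$. Thus $\lambda(s)<0$, which forces $s=0$. But then $\pi(0)>0$, whereas $\pi(0)=-c(q(0))\le0$.

Next we show that $m\le\mu$. Let $N=g(\mu-m)=P(U)(1-F)-\lambda$. It tends to zero at $\bar\theta$, and
$$N'=\rho g\,(q\mu-\pi).$$
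If $N$ is negative somewhere, there is a point $\tau$ with $N(\tau)<0$ and $q\mu-\pi>0$. At this point $q>0$, and $e:=\nu-\mu$ is negative. Since
$$z/q=e+N/g,$$
we have $z(\tau)<0$. Let $s\ge0$ be the last zero of $z$ before $\tau$.

On $(s,\tau]$ we have $z<0$ and $q>0$. By (7), $\nu$ is non-decreasing there, so $e\le e(\tau)<0$. Hence $N$ is non-decreasing and negative on $(s,\tau]$. Therefore $z/q\le e(\tau)<0$ on this interval. However, (6) gives
$$|z(\theta)|\le q(\theta)\int_s^\theta|m'|,$$
so $z/q\to0$ as $\theta\downarrow s$. This is a contradiction.

Finally, (6) and $0\le m\le\mu$ give $m'=\rho z-1-mf'/f\le\rho z$. Thus $z'=-qm'\ge0$ almost everywhere on $\{z<0\}$. Since $z(0)\ge0$, that set is empty. ∎

**Lemma A.2.** *We have $\varphi\le\gamma\le\theta$, and every ironing interval $(a,b)$ has $b<\bar\theta$. If $q>0$ on $(a,b)$, there is a continuous non-decreasing function $A\ge0$ on $[a,b]$ such that $\Lambda'\le A\le gz/q$ on $(a,b)$.*

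*Proof.* Lemma A.1 gives $\varphi\le w\le\theta$, which settles the first claim outside the ironing intervals. For $\theta\in(a,b)$, we have $\Lambda(a)=\Lambda(b)=0<\Lambda(\theta)$. So there are $s\in(a,\theta)$ and $\tau\in(\theta,b)$ with $w(\tau)<\gamma<w(s)$. Hence
$$\varphi(\theta)\le\varphi(\tau)<\gamma<s<\theta.$$
Moreover, $\varphi(\theta)\to\bar\theta$ as $\theta\to\bar\theta$. When $\bar\theta$ is finite, this holds because $\int1/\mu=\infty$ forces $\mu\to0$. Since $\gamma\le a$ on $(a,b)$, it follows that $b<\bar\theta$.

Now let $q>0$ on $(a,b)$. Both $q$ and $\nu$ are constant there. Put
$$\sigma=\theta-\gamma,\qquad Z=gz/q=g(\nu-m),$$
and extend these continuously to $[a,b]$. We have $0<\sigma\le\mu$ on $(a,b)$. Since $w(b)=\gamma(b)$, we also have $\sigma\le\sigma(b)=m(b)\le\nu$.

Differentiating $Z=\nu g-\lambda$ gives
$$Z'=g\Big(1+\nu\frac{f'}{f}\Big)\ge g\Big(1-\frac\nu\mu\Big).$$
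Therefore
$$(\sigma Z)'\ \ge\ g\Big[(\nu-m)\Big(1-\frac\sigma\mu\Big)+\sigma\Big(1-\frac m\mu\Big)\Big]\ \ge0 .$$
Take $A=\sigma Z/\nu$. It is non-decreasing, and $0\le A\le Z$. Since $m\ge0$ and $\sigma\le\nu$, we also have $\Lambda'=g(\sigma-m)\le g(\sigma-\sigma m/\nu)=A$. ∎

The next lemma is a general fact about functions on a compact interval.

**Lemma A.3.** *Let $\Lambda\in C^1[a,b]$ be positive on $(a,b)$ and zero at both ends. Let $A\ge0$ be continuous and non-decreasing, with $\Lambda'\le A$. Suppose $y$ is absolutely continuous, $r$ is bounded and measurable, and*
$$y(\tau)-y(s)\le(\tau-s)\,r(\tau)\qquad\text{for }a\le s<\tau<b.\tag{8}$$
*Then $\int_a^b\Lambda'r\le\int_a^bA\,(r-y')$.*

*Proof.* Let $\kappa=(A-\Lambda')/\Lambda\ge0$. For $a<s<\tau<b$, define
$$k(s,\tau)=A(s)\,\kappa(\tau)\,e^{-\int_s^\tau\kappa}=\kappa(\tau)\Lambda(\tau)\,\frac{A(s)}{\Lambda(s)}\,e^{-\int_s^\tau A/\Lambda}.$$
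Since $\kappa\ge-\Lambda'/\Lambda$, we have $\int_s^b\kappa=\infty$. Since $A/\Lambda\ge\Lambda'/\Lambda$, we have $\int_a^\tau A/\Lambda=\infty$. The two expressions for $k$ then give
$$\int_s^bk(s,\tau)\,d\tau=A(s),\qquad\int_a^\tau k(s,\tau)\,ds=A(\tau)-\Lambda'(\tau).$$

By the first expression, $k(\cdot,\tau)$ is nonnegative and non-decreasing. Its superlevel sets are thus intervals ending at $\tau$. Applying (8) to each of them yields
$$\int_a^\tau k(s,\tau)\,y'(s)\,ds\le[A(\tau)-\Lambda'(\tau)]\,r(\tau).$$
Now integrate over $\tau$. Fubini's theorem applies because $\iint k|y'|=\int A|y'|<\infty$. It gives $\int Ay'\le\int(A-\Lambda')r$. ∎

**Sufficiency.** By (5), $c(\tilde q)\ge c(q)+\gamma v'$. Since $\theta-\gamma=m+\Lambda'/g$, this gives
$$\tilde\pi\le z+m\tilde q-v+\Lambda'v'/g,\qquad\text{while}\qquad \pi=z+mq.$$
Put $Y=\int_U^VP(x)\,dx$ and $r=v'P(V)/P(U)$. Then
$$\Pi(V)-\Pi(U)\le\int\Big\{z\,[P(V)-P(U)]+mY'-vP(V)\Big\}f+\int\Lambda'r .$$
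By (6), $\int mfY'=\int(1-\rho z)fY$. The boundary terms vanish because $Y(0)=0$ and $|mfY|\le\theta(1-F)$.

We have $\Gamma=vP(V)-Y$ and $B=\rho Y-[P(V)-P(U)]$, so this proves (2). Furthermore, $zB\ge0$ almost everywhere, and $\Lambda'=0$ outside the ironing intervals. To obtain (1), it therefore suffices to prove on each ironing interval that
$$\int_a^b\Lambda'r\le\int_a^bzBf.\tag{9}$$

If $q=0$ on $(a,b)$, then $U=0$ there and $r=\tilde qP(V)/P(0)$ is non-decreasing. So $\int_a^b\Lambda'r=-\int_a^b\Lambda\,dr\le0$, and (9) holds.

If $q>0$ on $(a,b)$, put $y=Y/P(U)$. Differentiation gives
$$r-y'=qB/P(U)\ge0.$$
To verify (8), write $y=W(U,v)$, where
$$W(u,h)=\int_0^h\frac{P(u+x)}{P(u)}\,dx\qquad(u\ge0,\ u+h\ge0).$$
Because $P$ is non-decreasing, $W$ is convex in $h$. Because $P$ is log-concave, the integrand is non-increasing in $u$ for $x>0$ and non-decreasing in $u$ for $x<0$. So $W$ is non-increasing in $u$ for either sign of $h$. Finally, $v$ is convex on $[a,b]$, since $U$ is affine there.

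These three properties give, for $s<\tau$,
$$y(s)\ \ge\ W(U(\tau),v(s))\ \ge\ y(\tau)+\frac{P(V(\tau))}{P(U(\tau))}\,[v(s)-v(\tau)]\ \ge\ y(\tau)-(\tau-s)\,r(\tau).$$
This is (8). Lemmas A.2 and A.3 now give
$$\int_a^b\Lambda'r\ \le\ \int_a^bA\,\frac{qB}{P(U)}\ \le\ \int_a^bzBf .$$
This proves (9), and hence (1). ∎

### A.3 Proof of Theorem 3.1

**The nondegenerate case.** A maximizer exists because $\mathcal U$ is compact and $\Pi$ is continuous by dominated convergence. It satisfies (1) by Proposition 3.1. By (5) and Lemma A.2, $q^M\le q\le q^E$ almost everywhere. By (7) and Lemma A.1, $\pi/q$ is non-increasing where $q>0$.

**Approximation.** If $\underline\theta\ge0$, choose $s_k\downarrow\underline\theta$. Define $F_k$ by replacing $\log F$, to the left of $s_k$, with its tangent at $s_k$. The new density is positive and locally Lipschitz on $(-\infty,\bar\theta)$, and it increases to the left of $s_k$. So the hazard rate remains non-decreasing, and $F_k$ is bi-log-concave. If $\underline\theta<0$, put $F_k=F$.

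If $P(0)=0$, choose $u_k\downarrow\sup\{u:P(u)=0\}$. Define $P_k$ by replacing $\log P$ on $[0,u_k]$ with a tangent at $u_k$. Then $P_k$ is admissible, $P_k(0)>0$, and $|P_k-P|\le P(u_k)\to0$. If $P(0)>0$, put $P_k=P$.

The problems $(F_k,P_k)$ are nondegenerate, and their objectives converge to $\Pi$ uniformly on $\mathcal U$. Let $U$ be a subsequential limit of their maximizers. By Fatou's lemma, $U$ satisfies (1) for every $V$, so it is a maximizer. Qualities converge almost everywhere, and the virtual value is unchanged above $s_k$. Hence the quality bounds and the monotonicity of $\pi/q$ hold for $U$ on the support of $F$.

**Convexity of the set of maximizers.** Let $\theta_-=\max\{0,\underline\theta\}$, and let $V$ be any maximizer. By (1) and continuity,
$$P(V)=P(U)\quad\text{on }[\theta_-,\bar\theta).$$
A convex combination of two maximizers therefore has this same winning probability. Since $c$ is convex, its profit from each type is at least the corresponding average. So it is also a maximizer.

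**Uniqueness of the outcome.** An admissible $P$ is strictly increasing where $0<P<1$. Hence $V=U$ at all types with $0<P(U)<1$. It remains to treat the types in $[\theta_-,\bar\theta)$ with $P(U)=1$. If there are any, they form an interval $[\theta_1,\bar\theta)$, on which $V$ earns
$$\int_{\theta_1}^{\bar\theta}[\varphi\tilde q-c(\tilde q)]f-V(\theta_1)\,[1-F(\theta_1)].\tag{10}$$

Suppose $\theta_1>\theta_-$. Then all maximizers agree just below $\theta_1$, so they share the value and the left slope $\ell$ at $\theta_1$. Their continuation must maximize (10) subject to $\tilde q\ge\ell$. This forces $\tilde q=\max\{\ell,q^M\}$ almost everywhere.

Suppose instead that $\theta_1=\theta_-$. Let $\bar u=\min\{u:P(u)=1\}$, and put $\ell=\bar u/\theta_1$, with $\ell=0$ if $\theta_1=0$. Every maximizer has $V(\theta_1)\ge\bar u$, and hence $\tilde q\ge\ell$ above $\theta_1$. Under these constraints, (10) is uniquely maximized by $V(\theta_1)=\bar u$ and $\tilde q=\max\{\ell,q^M\}$. This choice is feasible, with $V(\theta)=\ell\theta$ on $[0,\theta_1]$.

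This proves part 2. Part 3 then passes from $U$ to every maximizer. ∎

### A.4 Proof of Corollaries 3.1 and 3.2

For Corollary 3.1, let $c(q)=c_0q$, and take the maximizer $U$ constructed in A.3. If $c_0\ge\bar\theta$, then $q\le q^E=0$. Otherwise, $\pi/q=\theta-c_0-U/q$ has differential $-U\,d(1/q)\ge0$. Since $\pi/q$ is non-increasing, $q$ is constant on the types with $U>0$. This constant is one, because $q\ge q^M=1$ near $\bar\theta$. ∎

For Corollary 3.2, suppose every $U_i$ vanishes near zero. Then every firm's problem is nondegenerate, and Proposition 3.1 applies. It remains to show that any best response vanishes near zero.

Suppose instead that $U_i>0$ on $(0,\bar\theta_i)$. Since $P_i(u)\ge\prod_{j\ne i}F_j(u)>0$ for $u>0$, part 3 of Theorem 3.1 applies to almost all types. The margin $\pi_i/q_i$ is non-increasing and at most $\theta$, so profit is nonpositive. Also, $q^E\ge q_i>0$ at arbitrarily small types, so $c_i'(0)=0$. The single contract $(\varepsilon,\varepsilon\bar\theta_i/2)$ then earns a positive profit for small $\varepsilon$, a contradiction. ∎

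### A.5 Proof for Example 3.2

Suppose equilibria exist along a sequence $L\to\infty$, and let $u=\max_iU_i(L)$. Total revenue is at most $L+1-u$. Either firm can secure $L-u-1$, when this is positive, by posting it as a price. Hence $2(L-u-1)\le L+1-u$, that is, $u\ge L-3$.

The difference $\theta_i-\theta_j$ has the same distribution as in Example 3.1. Denote its distribution function by $H$ and its continuous, symmetric density by $h$. By (3), each firm earns at least $19/256$. It therefore wins with positive probability, which requires $U_i(L+1)\ge u$. Thus $p_i:=L-U_i(L)$ lies in $[0,4]$.

By convexity, $q_i\ge U_i(L)/L\ge1-4/L$ on the support. So $U_i(\theta)$ is within $4/L$ of $\theta-p_i$, and every transfer paid to firm $i$ is at most $p_i+4/L$. Pass to a subsequence along which both $p_i$ converge. Comparing equilibrium profit with posted-price deviations, the limits satisfy
$$p_iH(p_j-p_i)\ge pH(p_j-p)\qquad\text{for all }p\ge0.$$

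The left side is at least $19/256$, so both prices are positive. With $\Delta=p_2-p_1$, the first-order conditions are
$$H(\Delta)=p_1h(\Delta),\qquad 1-H(\Delta)=p_2h(\Delta).$$
Subtracting gives $1-2H(\Delta)=\Delta h(\Delta)$, which forces $\Delta=0$. Then $p_iH(0)=1/(4h(0))$, which is the number in (4). This is less than $19/256$, a contradiction. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

By Corollary 3.2, the analysis of A.2 applies to each firm, and $z=0$ near zero. Since $f'\le0$ and $m\ge0$, (6) gives $z'\le q(1-\rho z)$. Equivalently, $(zP(U))'\le qP(U)$. Hence $zP(U)\le\int_0^UP$.

Log-concavity gives $\rho(U)\int_0^UP\le P(U)-P(0)$. Therefore $\rho z\le1-P(0)/P(U)<1$. Using $mf'/f\ge-m/\mu\ge-1$, we conclude that, almost everywhere,
$$w'=2+mf'/f-\rho z\ge1-\rho z>0 .$$
∎

### B.2 Proof of Proposition 4.1

Replace each cost by its convex envelope on $[0,1]$, and take an equilibrium from Theorem 3.2. By Lemma 4.1, $\gamma_i=w_i$ is strictly increasing. So for almost every type, the maximizer in (5) is a vertex of the envelope. Such a quality belongs to $Q_i$, and the envelope equals the true cost there.

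The profile can thus be implemented with the original products, at the same profits. Every deviation in the original game is available in the convexified game at weakly lower cost. Hence no deviation is profitable. ∎

### B.3 Proof of Proposition 4.2

Consider any equilibrium strategy. By Lemma 4.1 and (5), $q$ is continuous, and $c'(q)=\theta-m$ wherever $q>0$. Since $0\le m\le\mu$, we have $m(\bar\theta)=0$. So all equilibrium strategies are $C^1$ on $[0,\bar\theta]$ and have the same slope at $\bar\theta$.

Let $U$ and $\tilde U$ be equilibrium strategies, possibly from different equilibria or market sizes. Suppose $U-\tilde U$ has a positive maximum at $\theta^*\in(0,\bar\theta]$. At that point,
$$q=\tilde q>0,\qquad m=\tilde m,\qquad\tilde z-z=U-\tilde U>0.$$
Both utilities are positive near $\theta^*$. We claim that the following is impossible:
$$\tilde\rho\tilde z>\rho z\quad\text{on a left neighborhood of }\theta^*.\tag{11}$$
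Indeed, (6) and (11) imply $\tilde m<m$ just below $\theta^*$. Then $\tilde q>q$ there, which contradicts the maximality of $U-\tilde U$ at $\theta^*$.

Let $\beta=f/F$, and let $\eta_j$ be the right derivative of $\log F\circ X_j$. It is nonnegative and non-increasing on $(0,\infty)$. We have $\rho_i=\sum_{j\ne i}\eta_j$, and $\eta_j(U_j(\theta))=\beta(\theta)/q_j(\theta)$ whenever $U_j(\theta)>0$ and $\theta<\bar\theta$.

First take $U=U_1$ and $\tilde U=U_2$ from the same equilibrium, and put $R=\sum_{j\ge3}\eta_j(U)$. Near $\theta^*$ we have $U>\tilde U$, so monotonicity of the $\eta_j$ gives
$$\rho\le\beta/\tilde q+R,\qquad\tilde\rho\ge\beta/q+R.$$
Since $z,\tilde z\ge0$, it follows that
$$\tilde\rho\tilde z-\rho z\ \ge\ \beta\Big(\frac{\tilde z}{q}-\frac z{\tilde q}\Big)+R(\tilde z-z)>0$$
near $\theta^*$. This is (11), so every equilibrium is symmetric.

Now let $U$ and $\tilde U$ be symmetric equilibria with $n$ and $\tilde n\ge n$ firms. Then $\rho=(n-1)\beta/q$ and $\tilde\rho=(\tilde n-1)\beta/\tilde q$. A positive maximum of $U-\tilde U$ would again give (11). Hence $U\le\tilde U$ on $[0,\bar\theta]$. This proves monotonicity in $n$, and the case $\tilde n=n$ proves uniqueness. ∎
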